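# A $(25/16+\epsilon)$-APPROXIMATION ALGORITHM FOR SPHERICAL AND EUCLIDEAN $k$-MEDIAN PROBLEMS WITH PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general metrics, the $k$-median problem is NP-hard to approximate within any factor below $1+2/e\approx1.736$. To our knowledge, no smaller ratio was known in Euclidean space when both $k$ and the dimension are part of the input. For every fixed $\epsilon>0$, we give a randomized polynomial-time $(25/16+\epsilon)$-approximation algorithm for the Euclidean problem which opens at most $k$ centers. The centers may be taken from a given finite set, from the whole space, or, for nodes on the unit sphere with chordal distance, from the sphere. The nodes may have arbitrary penalties, on which only a factor $1+\epsilon$ is lost. For squared distances, which include the spherical $k$-means problem with penalties, the same method gives the ratio $2+\sqrt2+\epsilon$.

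## 1. Introduction.

Many clustering tasks ask for $k$ centers which represent given nodes $x_1,\dots,x_n\in\mathbb R^d$ as well as possible. The usual objective is
$$\min_{|S|\le k}\ \sum_{j=1}^n\min_{s\in S}\|x_j-s\|^q .$$
This is the $k$-median problem for $q=1$ and the $k$-means problem for $q=2$. Throughout the paper, both $k$ and $d$ are part of the input.

For the $k$-means problem, local search gives the ratio $9+\epsilon$ [14] and the primal-dual scheme gives $6.357+\epsilon$ [1]. Byrka et al. [4] obtain $4+\epsilon$ by iterative randomized rounding. Anand et al. [2] reach $3+\ln2+\epsilon\approx3.694$, which is below the hardness bound $1+8/e$ for general metrics. Hence Euclidean geometry makes that problem easier.

For the $k$-median problem, Euclidean arguments give the ratios $2.633+\epsilon$ [1] and $2.406$ [6]. Both have been overtaken by algorithms for general metrics. Cohen-Addad et al. [7] obtain $2+\epsilon$, and a recent preprint of OpenAI [16] obtains $1+2/e+\epsilon$. In general metrics with given candidate centers, every smaller ratio is NP-hard to achieve [9, 13]. To our knowledge, it was open whether Euclidean geometry allows a ratio below this threshold.

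In the penalty versions, a node may stay unclustered by paying a penalty. Charikar et al. [5] give a $4$-approximation algorithm for the $k$-median problem with penalties. For the $k$-means problem with penalties, the ratios $25+\epsilon$ and $19.849+\epsilon$ are obtained in [18] and [10]. Wu et al. [17] consider nodes and centers on the unit sphere, and obtain the ratio $4(11+4\sqrt7)+\epsilon\approx86.3$ by single swaps. They suggest the primal-dual scheme as a next step.

In this work, we combine single swaps with a linear program. Let $p_j$ be the penalty of node $j$ and let $c(j,S)=\min_{s\in S}\|x_j-s\|^q$. For fixed $\epsilon>0$, our randomized polynomial-time algorithm finds at most $k$ centers $S$ such that, with high probability,
$$\sum_j\min\{p_j,c(j,S)\}\le(1+\epsilon)\min_{|O|\le k}\sum_j\min\{p_j,\gamma\,c(j,O)\},\qquad
\gamma=\begin{cases}25/16,&q=1,\\ 2+\sqrt2,&q=2.\end{cases}\tag{1}$$
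The centers may range over a given finite set, over $\mathbb R^d$, or over the unit sphere if the nodes lie on it. The main case is $q=1$. Since $25/16=1.5625<1+2/e$, the Euclidean $k$-median problem is strictly easier to approximate than the metric one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The case $q=2$ is a by-product which covers the problem of [17].

Penalties are needed in the proof even if the input has none, because each opened center acts as a penalty in the remaining instance. The closest earlier work is [4]. From it we take the process which opens one fractional center and erases others, its potential function, and the idea of splitting operations which erase too much. We add two ingredients.

First, in [4] a fractional center is erased when one of its nearest neighbors opens. Here the nodes which use the center choose these neighbors together, and a centroid identity bounds the cost of their common choice.

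Second, the method of [4] for meeting the bound $k$ loses a factor $2^q$ on some nodes, which is too much for our purpose. We instead make the linear program pay for its distance from a local optimal solution. This part builds on the recentering step of Li and Svensson [15] and the deletion argument of Cohen-Addad, Klein and Mathieu [8].

Section 2 defines the problem and makes the set of centers finite. Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 contains some conclusions.

## 2. Preliminary.

We are given a node set $\mathcal N=\{1,\dots,n\}$, an integer $k\ge1$ and an exponent $q\in\{1,2\}$. Node $j$ has a position $x_j\in\mathbb R^d$, a weight $w_j>0$ and a penalty $p_j\in[0,\infty]$. All finite data are rational. The *center space* $\mathcal X$ is a given finite subset of $\mathbb R^d$, the whole of $\mathbb R^d$, or the unit sphere. In the last case all nodes lie on the sphere.

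Let $c(j,s)=\|x_j-s\|^q$, let $\gamma$ be as in (1), and write $a_+=\max\{a,0\}$. Define
$$\mathrm{Cost}(S)=\sum_jw_j\min\{p_j,c(j,S)\},\qquad \mathrm{Cost}_\gamma(S)=\sum_jw_j\min\{p_j,\gamma\,c(j,S)\}.$$
Let $\mathrm{OPT}$ and $\mathrm{OPT}_\gamma$ be their minima over $S\subseteq\mathcal X$ with $|S|\le k$. Then $\mathrm{OPT}\le\mathrm{OPT}_\gamma\le\gamma\,\mathrm{OPT}$. Since $1-\langle a,b\rangle=\frac12\|a-b\|^2$ for unit vectors, the problem of [17] is the spherical case with $q=2$, up to scaling.

The following lemma combines the sampling argument of Inaba et al. [12] with the weights of Weiszfeld's iteration.

**Lemma 2.1.** *Let $\ell\ge1$ be an integer. If $\mathcal X=\mathbb R^d$, let $F$ be the set of averages of $\ell$ nodes, with repetition allowed. If $\mathcal X$ is the sphere, let $F$ consist of the nonzero averages, scaled to unit length. Restricting the centers to $F$ increases $\mathrm{OPT}_\gamma$ by a factor of at most $1+8/\sqrt\ell$.*

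**Proof.** We first show that for every $o\in\mathcal X$ and all $a_j\ge0$, some $s\in F$ satisfies
$$\sum_ja_j\|x_j-s\|^2\le(1+8/\sqrt\ell)\sum_ja_j\|x_j-o\|^2.\tag{2}$$
Assume $\sum_ja_j=1$. Let $\bar x=\sum_ja_jx_j$, and let $Y$ be the average of $\ell$ independent samples from the distribution $a$. In $\mathbb R^d$, take $s=Y$. The expectation of the left side is $(1+1/\ell)\sum_ja_j\|x_j-\bar x\|^2$, which gives (2).

On the sphere, take $s=Y/\|Y\|$, or any node if $Y=0$. The left side of (2) is $2(1-\langle\bar x,s\rangle)$, and the sum on the right is at least $2(1-\|\bar x\|)$. We may assume $\bar x\ne0$. The distance from $s$ to $\bar x/\|\bar x\|$ is at most $\min\{2,\,2\|Y-\bar x\|/\|\bar x\|\}$. Hence
$$\|\bar x\|-\langle\bar x,s\rangle\le\min\Big\{2\|\bar x\|,\frac{2\|Y-\bar x\|^2}{\|\bar x\|}\Big\}\le2\|Y-\bar x\|.$$
We have $\mathbb E\|Y-\bar x\|^2=(1-\|\bar x\|^2)/\ell$. So the expectation of the left side is at most $8(1-\|\bar x\|)/\ell$ if $\|\bar x\|\ge1/2$, and at most $2/\sqrt\ell\le4(1-\|\bar x\|)/\sqrt\ell$ otherwise. This proves (2).

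Now consider each optimal center $o$ together with the unpenalized nodes which it serves. For $q=2$, apply (2) with $a_j=w_j$ on these nodes. For $q=1$, keep $o$ if it is the position of a node. Otherwise let $r_j=\|x_j-o\|>0$, apply (2) with $a_j=w_j/r_j$, and use $\|x_j-s\|\le(\|x_j-s\|^2+r_j^2)/(2r_j)$. $\square$

From now on the center space is a finite set $F$. We assume $2\le k<|F|$, since the other cases are trivial. We also replace $p_j$ by $\min\{p_j,\gamma\max_{s\in F}c(j,s)\}$. This makes the penalties finite and changes neither objective on nonempty sets. An empty output can be replaced by any single center.

## 3. Swap-and-round algorithm.

Fix a rational $\epsilon\in(0,1]$ and define the constants
$$\eta=\frac{\epsilon}{100},\quad K=\frac{10^5}{\eta^2},\quad\delta=\frac{\eta}{45K},\quad L=\Big\lceil\frac4{\eta\delta}\Big\rceil,\quad m_0=\Big\lceil\frac{2(L+3)}{\eta\delta^2}\Big\rceil.$$
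Let $B(s,r)$ denote the closed ball with center $s$ and radius $r$.

**Algorithm 1:**

**Step 0** Choose any $S_0\subseteq F$ with $k$ elements. While swapping one center for one element of $F\setminus S_0$ gives a cost below $(1-\frac1{2k})\mathrm{Cost}(S_0)$, perform such a swap.

**Step 1** For $s\in S_0$, let $R(s)$ be the distance from $s$ to $S_0\setminus\{s\}$, and let $N(s)=\{j:x_j\in B(s,R(s)/10)\}$. Choose $s^*\in F\cap B(s,\eta R(s))$ which minimizes $\sum_{j\in N(s)}w_j\min\{p_j,\gamma c(j,s^*)\}$. Let $S^*=\{s^*:s\in S_0\}$.

**Step 2** List $S_0$ and all sets obtained from $S^*$ by swapping at most $m_0$ centers.

**Step 3** Solve the linear program
$$\begin{aligned}\min\quad&\sum_jw_j\Big[\gamma\sum_{s}z_{js}c(j,s)+\Big(1-\sum_sz_{js}\Big)p_j\Big]\\
\text{s.t.}\quad&0\le z_{js}\le y_s\le1,\qquad\sum_sz_{js}\le1,\\
&\sum_sy_s+\delta\Big(\sum_{s\in S^*}(1-y_s)+\sum_{s\notin S^*}y_s+m_0\Big)\le k.\end{aligned}\tag{3}$$
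If it is feasible, run Algorithm 2 on an optimal solution $\lceil n/\eta\rceil$ times independently. Add every output with at most $k$ centers to the list.

**Step 4** Output the listed set of minimum $\mathrm{Cost}$.

The rounding uses a function $g(r,t)$ for $r,t\ge0$. For $q=2$, let $g=0$. For $q=1$, let $g(0,t)=g(r,\infty)=0$, and otherwise
$$g(r,t)=\min\Big\{(\gamma r-t)_+,\ \frac{(3r-t)^2}{6r}\Big\}.$$
In both cases $0\le g(r,t)\le(\gamma r-t)_+$. The symbol $\bot$ means "no center", and $c(j,\bot)=c(j,\emptyset)=\infty$.

**Algorithm 2:**

**Step 0** Set $S:=\emptyset$ and $A:=\{s\in F:y_s>0\}$. The numbers $y$ and $z$ never change.

**Step 1** If $A=\emptyset$, output $S$. Otherwise let
$$b_j=\min\{p_j,c(j,S)\},\qquad T_j=\{i\in A:z_{ji}>0,\ \gamma c(j,i)<b_j\}.$$
For $i\in A$ and $s\in A\cup\{\bot\}$, let
$$f_i(s)=\sum_{j:\,i\in T_j}w_jz_{ji}\Big[\min\{b_j,c(j,s)\}+g\big(c(j,i),c(j,s)\big)\Big].\tag{4}$$

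**Step 2** For each $i\in A$, form a probability distribution $Q_i$ on $A\cup\{\bot\}$ as follows. Scan $A$ in nondecreasing order of $f_i$, and give each $s$ as much of the remaining probability as possible, up to $y_s$. Give what is left to $\bot$. For $s\ne i$, put
$$Q_i'(s)=\frac{1-y_i}{1-Q_i(i)}\,Q_i(s),$$
with $Q'_i=0$ if $y_i=1$. For $s\in A$, put $e_s=\sum_{i\in A\setminus\{s\}}y_iQ_i'(s)/y_s$ and $\lambda_s=\max\{1,e_s/L\}$.

**Step 3** Perform one of the following operations, chosen with probability proportional to its rate, and return to Step 1.

- *Open $s\in A$*, with rate $\lambda_sy_s$. Move $s$ from $A$ to $S$. Erase each other $i$ from $A$ independently with probability $Q_i'(s)/(\lambda_sy_s)$.
- *Drop $i\in A$*, with rate $Q_i'(\bot)$. Erase $i$ from $A$.

Since $Q_i(i)\le y_i$, we have
$$Q_i'(s)\le Q_i(s)\quad(s\neq i),\qquad\sum_{s\in(A\cup\{\bot\})\setminus\{i\}}Q_i'(s)=1-y_i.\tag{5}$$
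In particular, the probabilities in Step 3 are at most one. Each operation shrinks $A$, so there are at most $|F|$ iterations.

## 4. Analysis.

We first bound the cost and the size of the output of Algorithm 2. We then show that Step 2 or Step 3 of Algorithm 1 succeeds. The following notation refers to the current state of Algorithm 2.

- $\theta_j=\sum_{i\in T_j}z_{ji}$: the fraction of node $j$ which still uses fractional centers.
- $C_j=\sum_{i\in T_j}z_{ji}c(j,i)$: the cost of this fraction.
- $\Psi=\sum_jw_j[\gamma C_j+(1-\theta_j)b_j]$: the potential.
- $Z=|S|+\sum_{i\in A}y_i$: the fractional number of centers.
- $U=\sum_{i\in A}y_i(1-y_i)$: a measure of the distance from integrality.
- $\Lambda$: the sum of all rates in Step 3.

For $u,v\in\mathbb R^d$ and $\mu>0$, define
$$M_\mu(u,v)=\|u\|^2+\|v-u\|^2+\frac{\|(\mu-1)u+v\|^2}{2\mu}.$$
For $q=2$, let $H=M_{\sqrt2}$. For $q=1$, let $H(0,0)=0$, and otherwise
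$$H(u,v)=\frac{M_{3/2}(u,v)+D^2}{2D},\qquad\text{where } D=\max\Big\{3\|u\|,\frac65\|v\|\Big\}.$$

The geometry of the rounding is contained in the next two lemmas. In the first, several nodes share a center $i$, and each of them proposes a replacement for it. Some proposal is then good for the whole group.

**Lemma 4.1.** *Let $i\in\mathbb R^d$ and $\emptyset\ne J\subseteq\mathcal N$. For $j\in J$, let $\omega_j>0$ and $s_j\in\mathbb R^d$. Then*
$$\min_{l\in J}\sum_{j\in J}\omega_j\Big[c(j,s_l)+g\big(c(j,i),c(j,s_l)\big)\Big]\le\sum_{j\in J}\omega_jH(i-x_j,\,s_j-x_j).$$

**Proof.** Translate so that $i=0$, and put $u_j=-x_j$ and $v_j=s_j-x_j$. Take any $a_j>0$, let $W=\sum_ja_j$, and choose $l$ with probability $a_l/W$. Let $\bar x$ and $\bar s$ be the $a$-weighted means of the $x_j$ and the $s_j$. Then
$$\mathbb E\sum_ja_j\|x_j-s_l\|^2=\sum_ja_j(\|x_j\|^2+\|s_j\|^2)-2W\langle\bar x,\bar s\rangle.$$
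We have $-2\langle\bar x,\bar s\rangle\le\|\mu\bar x-\bar s\|^2/(2\mu)$. By convexity, $W\|\mu\bar x-\bar s\|^2\le\sum_ja_j\|\mu x_j-s_j\|^2$. Therefore
$$\mathbb E\sum_ja_j\|x_j-s_l\|^2\le\sum_ja_jM_\mu(u_j,v_j).\tag{6}$$
For $q=2$, the lemma follows with $a_j=\omega_j$ and $\mu=\sqrt2$.

Let $q=1$. For all $D>0$ with $D\ge3r$, we have
$$t+g(r,t)\le t+\frac{(D-t)^2}{2D}=\frac{t^2+D^2}{2D}.\tag{7}$$
Indeed, $g(r,t)=0$ if $t\ge3r$. If $t<3r$, then $g(r,t)$ is at most the value of $(D-t)^2/(2D)$ at $D=3r$, and this expression increases in $D$ for $D\ge t$.

Take $\beta>0$, $D_j=\max\{3\|u_j\|,\frac65\|v_j\|\}+\beta$ and $a_j=\omega_j/(2D_j)$. By (7) and (6), the minimum in the lemma is at most
$$\sum_j\omega_j\frac{M_{3/2}(u_j,v_j)+D_j^2}{2D_j}.$$
Letting $\beta\to0$ completes the proof. $\square$

The second lemma shows that each node can afford its share of this bound.

**Lemma 4.2.** *For finitely many vectors $u_i$ and numbers $z_i\ge0$,*
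$$\sum_{i,s}z_iz_s\Big[H(u_i,u_s)-g\big(\|u_i\|^q,\|u_s\|^q\big)\Big]\le\gamma\Big(\sum_iz_i\Big)\Big(\sum_iz_i\|u_i\|^q\Big).$$

**Proof.** For $q=2$, expanding $M_{\sqrt2}$ shows that the left side equals the right side minus $(1+1/\sqrt2)\|\sum_iz_iu_i\|^2$.

Let $q=1$. Put $\varphi(u)=u/\sqrt{\|u\|}$ and $\varphi(0)=0$. We claim that
$$H(u,v)+H(v,u)+\tfrac59\langle\varphi(u),\varphi(v)\rangle\le\gamma(\|u\|+\|v\|)+g(\|u\|,\|v\|)+g(\|v\|,\|u\|).\tag{8}$$
The lemma follows by summing (8) with weights $z_iz_s$, since the inner products add up to $\|\sum_iz_i\varphi(u_i)\|^2\ge0$.

Inequality (8) is symmetric and homogeneous, and it is trivial for $u=v=0$. So assume $\|u\|=1$, $\|v\|=\rho\le1$ and $\langle u,v\rangle=\rho\xi$ with $|\xi|\le1$. In general,
$$M_{3/2}(u,v)=\tfrac{25}{12}\|u\|^2+\tfrac43\|v\|^2-\tfrac53\langle u,v\rangle.$$
Hence $H(u,v)=\frac{133}{72}+\frac29\rho^2-\frac5{18}\rho\xi$. We also use the identity
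$$\frac{(3r-t)^2}{6r}-(\gamma r-t)=\frac{t^2-\frac38r^2}{6r},\tag{9}$$
which determines the smaller term in the definition of $g$.

If $\rho\ge2/5$, then $H(v,u)$ has $D=3\rho$, and the left side of (8) equals
$$\tfrac{133}{72}(1+\rho)+\tfrac29\big(\rho^2+1/\rho\big)-\tfrac5{18}\,\xi\,(1-\sqrt\rho)^2.$$
Let $\zeta=(1-\rho)^2/\rho$. Then $\rho^2+1/\rho=(1+\rho)(1+\zeta)$. Moreover $(1-\sqrt\rho)^2\le(1+\rho)\zeta/8$, because $(1+\sqrt\rho)^2(1+\rho)\ge8\rho$. So the left side of (8) is at most
$$P(\rho):=(1+\rho)\Big(\frac{149}{72}+\frac{37}{144}\zeta\Big).$$
The function $P$ is convex, since $(1+\rho)\zeta=\rho^2-\rho-1+1/\rho$. We consider three cases.

*Case 1: $16/25\le\rho\le1$.* By (9), the right side of (8) is $(2\gamma-1)(1+\rho)=\frac{153}{72}(1+\rho)$. This exceeds $P(\rho)$, since $\zeta\le81/400<8/37$.

*Case 2: $2/5\le\rho\le16/25$.* Bound $(3-\rho)^2/6$ from below by its tangent at $\rho=3/5$. The right side of (8) is then at least the concave function
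$$\gamma(1+\rho)+\min\big\{\gamma-\rho,\ \tfrac{36}{25}-\tfrac45\rho\big\}.$$
Its values at the two endpoints are $3.3075$ and $3.485$. We have $P(2/5)<3.23$ and $P(16/25)<3.48$. By convexity of $P$, inequality (8) holds on the whole interval.

*Case 3: $0\le\rho\le2/5$.* Now $H(v,u)$ has $D=6/5$, so
$$H(v,u)=\tfrac{52}{45}+\tfrac{125}{144}\rho^2-\tfrac{25}{36}\rho\xi.$$
By (9), the right side of (8) is $\gamma(1+\rho)+(3-\rho)^2/6$. The right side minus the left side is therefore $\chi(\rho)-\xi\,\psi(\rho)$, where
$$\chi(\rho)=\tfrac{43}{720}+\tfrac9{16}\rho-\tfrac{133}{144}\rho^2,\qquad\psi(\rho)=\tfrac59\sqrt\rho-\tfrac{35}{36}\rho.$$
It suffices to show that $\chi\ge|\psi|$. For $\rho\le1/9$, we have $\psi\ge0$ and $\rho^2\le\rho/9$, so
$$\chi-\psi\ge\tfrac{43}{720}-\tfrac59\sqrt\rho+\tfrac75\rho.$$
This is positive because $(\frac59)^2<4\cdot\frac{43}{720}\cdot\frac75$. On $[1/9,2/5]$, both functions are concave. At the endpoints, and hence on the interval, $\chi>0.11$ and $\psi>-0.04$. Finally, the maximum of $\psi$ is $5/63<0.08$. $\square$

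Now we can bound the cost of the rounding.

**Lemma 4.3.** *The output of Algorithm 2 has expected cost at most the objective value of $(y,z)$ in (3).*

**Proof.** The term of node $j$ in $\Psi$ charges $\min\{\gamma c(j,i),b_j\}$ for each fraction $z_{ji}$ with $i\in A$, and $b_j$ for the rest. So initially $\Psi$ is at most the objective value, and finally $\Psi=\mathrm{Cost}(S)$. We show that $\mathbb E[\Delta\Psi]\le0$ in each iteration, given the current state.

For $i\in T_j$ and $s\in A\cup\{\bot\}$, write
$$\ell_{ji}(s)=\big(\min\{b_j,c(j,s)\}-\gamma c(j,i)\big)_+,\qquad G_{ji}(s)=\big(\gamma c(j,i)-c(j,s)\big)_+,$$
and $g_{ji}(s)=g(c(j,i),c(j,s))$. Opening $s$ replaces $b_j$ by $\min\{b_j,c(j,s)\}$. The charges of node $j$ change as follows.

- The charge on the fraction $1-\theta_j$ falls by $(b_j-c(j,s))_+$.
- For $i\in T_j$, the charge on $z_{ji}$ changes by $-G_{ji}(s)$ if $i$ stays in $A$, and by $\ell_{ji}(s)-G_{ji}(s)$ if it leaves.

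Dropping $i\in T_j$ raises the charge on $z_{ji}$ by $\ell_{ji}(\bot)$. Using $\ell_{ji}(i)=0$, (5) and $\lambda_s\ge1$, we obtain
$$\Lambda\,\mathbb E[\Delta\Psi]\le\sum_jw_j\Big\{\sum_{i\in T_j}z_{ji}\Big[\sum_sQ_i(s)\ell_{ji}(s)-\sum_{s\in A}y_sG_{ji}(s)\Big]-(1-\theta_j)\sum_{s\in A}y_s\big(b_j-c(j,s)\big)_+\Big\}.$$
Since $y_s\ge z_{js}$, the last sum is at least $\theta_jb_j-C_j$. Next, for $i\in T_j$,
$$\ell_{ji}(s)=\big[\min\{b_j,c(j,s)\}+g_{ji}(s)\big]-\gamma c(j,i)+\big[G_{ji}(s)-g_{ji}(s)\big].$$
The last bracket is nonnegative and vanishes at $\bot$. Also $Q_i(s)\le y_s$ on $A$, and $g_{ji}\geq 0$. Hence
$$\Lambda\,\mathbb E[\Delta\Psi]\le\sum_{i\in A}\sum_sQ_i(s)f_i(s)-\sum_jw_j\Big[\gamma C_j+\sum_{i,s\in T_j}z_{ji}z_{js}g_{ji}(s)+(1-\theta_j)(\theta_jb_j-C_j)\Big].\tag{10}$$

Fix $i\in A$, and let $J=\{j:i\in T_j\}$. The bracket in (4) is at most $b_j$. Indeed, it is at most $\gamma c(j,i)<b_j$ if $c(j,s)<\gamma c(j,i)$, and otherwise $g$ vanishes.

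Lay the masses $Q_i(s)$ along $(0,1]$ in the order of Step 2, and let $\sigma(\alpha)$ be the element at position $\alpha$. For $j\in J$, lay the masses $z_{js}$ with $s\in T_j$ along $(0,\theta_j]$ in the same order, and define $\sigma_j(\alpha)$ likewise. Let $J_\alpha=\{j\in J:\theta_j\ge\alpha\}$. Since $z_{ls}\le y_s$,
$$f_i(\sigma(\alpha))\le f_i(\sigma_l(\alpha))\qquad\text{for every }l\in J_\alpha.$$
Apply Lemma 4.1 to $J_\alpha$, with $\omega_j=w_jz_{ji}$ and $s_j=\sigma_j(\alpha)$. Bound the brackets of the other nodes by $b_j$. This gives
$$f_i(\sigma(\alpha))\le\sum_{j\in J_\alpha}w_jz_{ji}H\big(i-x_j,\sigma_j(\alpha)-x_j\big)+\sum_{j\in J\setminus J_\alpha}w_jz_{ji}b_j,$$
which also holds if $J_\alpha$ is empty. Integrating over $\alpha$, we get
$$\sum_sQ_i(s)f_i(s)\le\sum_{j\in J}w_jz_{ji}\Big[\sum_{s\in T_j}z_{js}H(i-x_j,s-x_j)+(1-\theta_j)b_j\Big].$$
Substitute this into (10), and apply Lemma 4.2 to each node. We conclude that
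$$\begin{aligned}\Lambda\,\mathbb E[\Delta\Psi]&\le\sum_jw_j\big[\gamma\theta_jC_j+\theta_j(1-\theta_j)b_j-\gamma C_j-(1-\theta_j)(\theta_jb_j-C_j)\big]\\&=-(\gamma-1)\sum_jw_j(1-\theta_j)C_j\le0.\qquad\square\end{aligned}$$

Next, we consider the number of centers.

**Lemma 4.4.** *If $(y,z)$ is feasible for (3), then Algorithm 2 opens more than $k$ centers with probability at most $\eta$.*

**Proof.** Fix an iteration. By (5),
$$\sum_{s\in A}y_se_s+\sum_{i\in A}y_iQ_i'(\bot)=U.\tag{11}$$
Opening $s$ changes $Z$ by $1-y_s-Y_s$, where $Y_s$ is the $y$-mass of the other erased centers. We have $\mathbb EY_s=e_s/\lambda_s\le L$ and $\lambda_s-1\le e_s/L$. So (11) gives
$$\Lambda\,\mathbb E[\Delta Z]=\sum_{s\in A}(\lambda_s-1)y_s(1-y_s)\in[0,U/L].$$
The variable $Y_s$ is a sum of independent variables in $[0,1]$, so $\mathbb EY_s^2\le(L+1)e_s/\lambda_s$. Also $(1-y_s-Y_s)^2\le1-y_s+Y_s^2$, and dropping $i$ gives $(\Delta Z)^2\le y_i$. Hence
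$$\Lambda\,\mathbb E[(\Delta Z)^2]\le U+U/L+(L+1)U\le(L+3)U.$$

Each $i$ leaves $A$ at rate $\lambda_iy_i+1-y_i\ge1$, so $\mathbb E[-\Delta U]\ge U/\Lambda$. Thus the sum of $U/\Lambda$ over all iterations has expectation at most the initial value $U_0$.

Write the final value of $Z$ as $|S|=\sum_sy_s+X_1+X_2$, where $X_1\ge0$ is the sum of the conditional means of the increments and $X_2$ is the sum of the remaining martingale differences. The estimates above give
$$\mathbb EX_1\le U_0/L,\qquad\mathbb EX_2^2\le(L+3)U_0.$$
Since $y_s(1-y_s)\le\min\{y_s,1-y_s\}$, the last constraint of (3) gives $k-\sum_sy_s\ge t:=\delta(U_0+m_0)$. By the inequalities of Markov and Chebyshev,
$$\Pr[|S|>k]\le\frac{2U_0}{Lt}+\frac{4(L+3)U_0}{t^2}\le\frac2{L\delta}+\frac{L+3}{\delta^2m_0}\le\eta.\qquad\square$$

It remains to justify the last constraint of (3). We need a constant bound for Step 0. The argument is the standard one of [3, 11], used with penalties in [17, 18]. We include it to cover weights and both exponents.

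**Lemma 4.5.** *After Step 0 of Algorithm 1, $\mathrm{Cost}(S_0)\le300\,\mathrm{OPT}$.*

**Proof.** Let $O$ minimize $\mathrm{Cost}$, with $|O|=k$. Let $\pi(o)$ be a center of $S_0$ nearest to $o$. If $o$ is the only preimage of $\pi(o)$, pair it with $\pi(o)$. Pair each other $o$ with a center which has no preimage, using each such center at most twice. This is possible by counting.

Let $s_j\in S_0$ and $o_j\in O$ be nearest to $x_j$, and let $A_j$ and $O_j$ be the terms of node $j$ in the two costs. Swap a pair $(s,o)$. If $o_j=o$, the term of $j$ changes by at most $O_j-A_j$. If $s_j=s$ and $o_j\ne o$, then $\pi(o_j)$ stays open, and
$$\|x_j-\pi(o_j)\|\le\|x_j-s_j\|+2\|x_j-o_j\|.$$
So the new term is at most $(\sqrt{A_j}+2\sqrt{O_j})^2$. No other term increases.

None of these $k$ swaps saves more than $\mathrm{Cost}(S_0)/(2k)$. This also holds if $o\in S_0$, when nothing is saved. Summing and using the Cauchy–Schwarz inequality, we have
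$$-\tfrac12\mathrm{Cost}(S_0)\le9\,\mathrm{OPT}-\mathrm{Cost}(S_0)+8\sqrt{\mathrm{Cost}(S_0)\,\mathrm{OPT}}.$$
Hence $\mathrm{Cost}(S_0)\le(8+\sqrt{82})^2\,\mathrm{OPT}\le300\,\mathrm{OPT}$. $\square$

**Lemma 4.6.** *Let $V=(1+\eta)(1+23\eta)^2\,\mathrm{OPT}_\gamma$. Either Step 2 of Algorithm 1 lists a set of cost at most $V$, or (3) has a feasible solution of value at most $V$.*

**Proof.** Let $O$ minimize $\mathrm{Cost}_\gamma$, with $|O|=k$. The function $\phi_j(t)=w_j\min\{p_j,\gamma t^q\}$ is nondecreasing and satisfies $\phi_j(\lambda t)\le\lambda^2\phi_j(t)$ for $\lambda\ge1$.

The balls $B(s,R(s)/3)$ with $s\in S_0$ are disjoint. Call $s$ *matched* if its ball contains exactly one $o\in O$ and $\|o-s\|\le\eta R(s)$. We then call $o$ the partner of $s$. Let $m$ be the number of unmatched centers of $S_0$.

For nonempty $\hat O\subseteq O$, obtain $\hat O^*$ by replacing each partner in $\hat O$ by the corresponding $s^*$. We claim that
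$$\mathrm{Cost}_\gamma(\hat O^*)\le(1+23\eta)^2\,\mathrm{Cost}_\gamma(\hat O).\tag{12}$$
Let $o\in\hat O$ be the partner of $s$. It is the nearest center of $\hat O$ for every node of $N(s)$, since $\frac1{10}+\eta<\frac13-\frac1{10}$. By the choice of $s^*$, the total cost of these nodes does not increase. Any other node $j$ served by $o$ satisfies $\|x_j-o\|\ge0.09R(s)$, so $\|o-s^*\|\le2\eta R(s)\le23\eta\|x_j-o\|$. This proves (12).

If $m\le m_0$, then Step 2 lists the set $\hat O^*$ for $\hat O=O$, and we are done. So assume $m>m_0$.

For $o\in O$, let $\nu(o)$ be a nearest other center of $O$, and let $R'(o)=\|o-\nu(o)\|$. Call $o$ *tight* if its distance to $S_0$ is at most $\eta R'(o)/4$, and *loose* otherwise. Let $h$ be the number of loose centers. We show that $m\le3h$.

The balls $B(o,R'(o)/3)$ are disjoint, and each tight center has a point of $S_0$ in its ball. So at least $k-2h$ tight centers have exactly one. Let $o$ be such a center, and let $s$ be that point. Then $R(s)\ge R'(o)/4$, and hence $\|o-s\|\le\eta R(s)$. If $s$ is unmatched, then $B(s,R(s)/3)$ contains another $o'\in O$. The center of $S_0$ nearest to $o'$ is $s$. So $o'$ is loose, since otherwise $s$ would lie in two disjoint balls. Different $s$ give different $o'$. Therefore at least $k-3h$ centers of $S_0$ are matched, as claimed.

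The graph with edges $\{o,\nu(o)\}$ is $3$-colorable, because each component has at most one cycle. So there is a set $I$ of at least $h/3\ge m/9$ loose centers with $\nu(I)\cap I=\emptyset$.

Let $d_j$ and $d_j'$ be the distances from $x_j$ to $O$ and to $S_0$. If $j$ is served by $o\in I$, then
$$\|x_j-\nu(o)\|\le d_j+\frac4\eta(d_j+d_j')\le\frac9\eta\max\{d_j,d_j'\}.$$
By Lemma 4.5, moving the nodes of every $o\in I$ to $\nu(o)$ costs at most
$$\frac{81}{\eta^2}\big(\mathrm{Cost}_\gamma(O)+\mathrm{Cost}_\gamma(S_0)\big)\le\frac{81(1+300\gamma)}{\eta^2}\,\mathrm{OPT}_\gamma\le K\,\mathrm{OPT}_\gamma.$$

Let $r=\lceil4\delta m\rceil$. Since $\delta m\ge1$, we have $r\le5\delta m$ and $r/|I|\le45\delta=\eta/K$. Obtain $\hat O$ from $O$ by deleting the $r$ centers of $I$ whose nodes are cheapest to move. Then $\mathrm{Cost}_\gamma(\hat O)\le(1+\eta)\mathrm{OPT}_\gamma$, and (12) gives $\mathrm{Cost}_\gamma(\hat O^*)\le V$.

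The symmetric difference of $\hat O^*$ and $S^*$ has at most $2m+r\le3m$ elements. If $y$ is the indicator vector of $\hat O^*$, the left side of the last constraint of (3) is at most
$$k-4\delta m+\delta(3m+m_0)\le k.$$
With its best integral assignment $z$, this solution has objective value $\mathrm{Cost}_\gamma(\hat O^*)\le V$. $\square$

We can now prove the approximation ratio.

**Theorem 4.7.** *Fix $\epsilon>0$. Let $\gamma=25/16$ for $q=1$ and $\gamma=2+\sqrt2$ for $q=2$. For each of the three center spaces in Section 2, there is a randomized polynomial-time algorithm which outputs at most $k$ centers $S$ such that, with probability at least $1-e^{-n}$,*
$$\mathrm{Cost}(S)\le(1+\epsilon)\,\mathrm{OPT}_\gamma\le(1+\epsilon)\gamma\,\mathrm{OPT}.$$

**Proof.** By Lemma 2.1 and a rescaling of $\epsilon$, it suffices to analyze Algorithm 1 on a finite set $F$. In the first case of Lemma 4.6, the output costs at most $V$.

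In the second case, Lemma 4.3 and Markov's inequality show that one run of Algorithm 2 costs more than $(1+3\eta)V$ with probability at most $1/(1+3\eta)\le1-2\eta$. By Lemma 4.4, with probability at least $\eta$ the run both meets this bound and opens at most $k$ centers. So all runs fail with probability at most $e^{-n}$. Finally,
$$(1+3\eta)(1+\eta)(1+23\eta)^2\le e^{50\eta}\le1+70\eta<1+\epsilon.$$

Every nonzero cost lies between $2^{-b}$ and $2^b$, where $b$ is polynomial in the input length. Hence Step 0 makes polynomially many swaps. Step 2 lists $|F|^{O(m_0)}$ sets, and the remaining steps take polynomial time.

We add a note on precision. If $\mathrm{OPT}_\gamma=0$, then $S_0$ is optimal. Otherwise, membership in the balls of Step 1 is decided exactly, since it compares algebraic numbers of bounded degree. The costs, and $\gamma$ when $q=2$, can be rounded upward to rationals with relative error $2^{-b'}$, for a sufficiently large polynomial $b'$. Lemma 4.4 does not depend on the costs. Since $g$ is Lipschitz and $\Lambda\ge\theta_j$, the errors in the other lemmas add up to $2^{-b'+\mathrm{poly}}$, where the polynomial does not depend on $b'$. The gap between $1+70\eta$ and $1+\epsilon$ absorbs this. $\square$

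Because the factor $\gamma$ does not multiply the penalties, the guarantee extends to concave losses.

**Corollary 4.8.** *For each node $j$, let $\Phi_j:[0,\infty)\to[0,\infty)$ be a nondecreasing concave piecewise linear function with $\Phi_j(0)=0$, given by its rational breakpoints and slopes. In the setting of Theorem 4.7, one can find at most $k$ centers $S$ in randomized polynomial time such that, with probability at least $1-e^{-n}$,*
$$\sum_j\Phi_j\big(c(j,S)\big)\le(1+\epsilon)\min_{|O|\le k}\sum_j\Phi_j\big(\gamma\,c(j,O)\big).$$

**Proof.** Write $\Phi_j(t)$ as a sum of terms $w\min\{p,t\}$. Each breakpoint $p$ gives one term, whose weight $w$ is the decrease in slope there. The last slope gives a term with $p=\infty$. Make one copy of node $j$ for each term of positive weight, and apply Theorem 4.7. $\square$

## 5. Conclusions.

We have given a randomized $(25/16+\epsilon)$-approximation algorithm for the Euclidean and spherical $k$-median problems with penalties, for every fixed $\epsilon>0$. This ratio is below the threshold $1+2/e$ for general metrics. For the corresponding $k$-means problems, the ratio is $2+\sqrt2+\epsilon$.

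On the sphere, our $k$-median bound concerns the chordal distance, and we make no claim for arc length. The exponent of the running time depends on $\epsilon$ and is very large. We do not expect either constant to be optimal. It would be interesting to know whether the ratios $\sqrt2$ for $k$-median and $2$ for $k$-means can be reached.
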